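# A short proof of the convergence ball theorem for Newton's method for monotone generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for the inclusion $0\in F(x)+T(x)$ in a real Hilbert space, with $F$ Fréchet differentiable and $T$ maximal monotone. Let $x^*$ be a solution at which the symmetric part of $F'(x^*)$ is positive and invertible. Under a radius Lipschitz condition with nondecreasing $L$-average, J. Wang found an explicit ball around $x^*$ on which the method converges quadratically. We give a short proof of this theorem, with the same radius and error bound. It uses no operator square root, no Banach perturbation lemma and no majorizing sequence. Apart from calculus, it needs only Minty's theorem and the contraction principle. The same one-step lemma also gives Wang's uniqueness ball under the corresponding center Lipschitz condition.

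*2020 Mathematics Subject Classification.* 65J15, 47H05, 49J40.

*Key words and phrases.* Newton's method, generalized equation, maximal monotone operator, convergence ball, uniqueness ball.

## 1. Introduction

There are two classical kinds of convergence theorem for Newton's method. Those of Kantorovich type [5] use data at the starting point. Local theorems start from a solution and ask how large a ball around it consists of good starting points. Traub and Woźniakowski [11] answered this question for Lipschitz derivatives, and Smale [10] did so for analytic maps. X. H. Wang [14] treated both cases together by means of Lipschitz conditions with $L$-average. The method was carried over to generalized equations by Josephy [4], using Robinson's strong regularity [8].

Let $H\neq\{0\}$ be a real Hilbert space, let $F:H\to H$ be Fréchet differentiable, and let $T:H\rightrightarrows H$ be maximal monotone. We are concerned with the problem

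$$
0\in F(x)+T(x). \tag{1.1}
$$

It is an ordinary equation when $T=0$, and a variational inequality when $T$ is the normal cone mapping of a nonempty closed convex set. A Newton step replaces $F$ by its linearization and leaves $T$ unchanged.

Uko [12] analyzed this iteration for Lipschitz derivatives. J. Wang [13, Theorem 3.3] obtained a convergence ball under the $L$-average condition, at a solution where the symmetric part of $F'$ is positive and invertible. Wang's proof bounds the inverse of the symmetric part at each iterate by the Banach lemma and shows separately that the symmetric part stays positive. It then converts the bound into a coercivity estimate through an operator square root. The solvability of each step and a monotonicity property of an integral mean of $L$ are quoted from other papers.

Silva [9] follows the same route with a $C^2$ majorant function and a scalar Newton sequence. Argyros and George [1] refine the estimates by restricting the domain, again with the Banach lemma. Ferreira and Silva [3] treat strongly regular inclusions in Banach spaces through Robinson's perturbation lemma, but their radius also depends on the neighborhoods of strong regularity.

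Our purpose is to prove Wang's theorem more directly. There are two simplifications.

* We keep track of a lower bound for $\langle F'(x)h,h\rangle$ and never invert anything at an iterate. A perturbation lowers this bound by at most its norm, so one subtraction replaces the Banach lemma and the positivity argument.
* We write the integral means of $L$ over the fixed interval $[0,1]$. Their monotonicity is then visible at once, and no auxiliary result on scalar functions is needed.

The theorems are Wang's and the individual devices are standard; Remark 3.4 gives the credits. The contribution is the shorter proof.

Section 2 contains the definitions and two lemmas. The convergence ball is obtained in Section 3 and the uniqueness ball in Section 4. Section 5 records the usual special cases.

## 2. Notions and preliminaries

The open ball with center $x$ and radius $r$ is denoted by $\mathbf B(x,r)$. For a bounded linear operator $G$ on $H$, put $\widehat G=\frac12(G+G^*)$, so that $\langle \widehat Gh,h\rangle=\langle Gh,h\rangle$. We call $G$ *positive* if $\langle Gh,h\rangle\ge0$ for all $h$; self-adjointness is not required. "Invertible" means having a bounded inverse.

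**Lemma 2.1.** *If $G$ is positive and $\widehat G$ is invertible, then $\|h\|^2\le\|\widehat G^{-1}\|\,\langle Gh,h\rangle$ for all $h\in H$.*

*Proof.* Apply the Cauchy–Schwarz inequality for the nonnegative symmetric form $\langle\widehat G\,\cdot,\cdot\rangle$ to the vectors $\widehat G^{-1}h$ and $h$:

$$
\|h\|^4\le\langle h,\widehat G^{-1}h\rangle\,\langle\widehat Gh,h\rangle\le\|\widehat G^{-1}\|\,\|h\|^2\,\langle Gh,h\rangle .\qquad\square
$$

The operator $T$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in T(x)$ and $v\in T(y)$. It is *maximal monotone* if, in addition, it has no proper monotone extension. We use the following classical fact.

**Minty's theorem** [7]. *If $T$ is maximal monotone and $\varepsilon>0$, then the resolvent $J_\varepsilon=(I+\varepsilon T)^{-1}$ is a single-valued nonexpansive map defined on all of $H$.*

From now on $x^*$ is a solution of (1.1). For $x\in H$ and $0\le\tau\le1$ we write

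$$
\rho(x)=\|x-x^*\|,\qquad x^\tau=x^*+\tau(x-x^*).
$$

**Lemma 2.2.** *Let $x\in H$, and let $G$ be a bounded linear operator such that, for some $c>0$ and some continuous function $g$,*

$$
\langle Gh,h\rangle\ge c\|h\|^2\quad(h\in H),\qquad \|F'(x^\tau)-G\|\le g(\tau)\quad(0\le\tau\le1).
$$

*Then the inclusion*

$$
0\in F(x)+G(y-x)+T(y) \tag{2.1}
$$

*has exactly one solution $y$, and*

$$
c\,\rho(y)\le\rho(x)\int_0^1g(\tau)\,d\tau. \tag{2.2}
$$

*Proof.* Take $\varepsilon=c/\|G\|^2$. The solutions of (2.1) are the fixed points of

$$
y\mapsto J_\varepsilon\big(y-\varepsilon F(x)-\varepsilon G(y-x)\big).
$$

This map is a contraction of $H$, because $J_\varepsilon$ is nonexpansive and

$$
\|h-\varepsilon Gh\|^2\le(1-2\varepsilon c+\varepsilon^2\|G\|^2)\|h\|^2=(1-\varepsilon c)\|h\|^2 .
$$

Hence there is exactly one solution $y$.

Put $d=y-x^*$ and $w=F(x)-F(x^*)-G(x-x^*)$. We have $-F(x)-G(y-x)\in T(y)$ and $-F(x^*)\in T(x^*)$, and these two vectors differ by $-(Gd+w)$. By monotonicity,

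$$
c\|d\|^2\le\langle Gd,d\rangle\le-\langle w,d\rangle\le\|w\|\,\|d\| .
$$

Finally, $w$ is the increment over $[0,1]$ of $\tau\mapsto F(x^\tau)-Gx^\tau$, whose derivative has norm at most $\rho(x)g(\tau)$. The mean value inequality gives $\|w\|\le\rho(x)\int_0^1g$, and (2.2) follows. $\square$

Fix $R>0$ and a nondecreasing function $L:[0,R)\to[0,\infty)$. The following conditions are those of [13], adapted there from [14].

**Definition 2.3.** Let $\widehat{F'(x^*)}$ be invertible, put $\beta=\|\widehat{F'(x^*)}^{-1}\|$, and let $0<r\le R$. On $\mathbf B(x^*,r)$, the map $\beta F'$ satisfies

(a) the *center Lipschitz condition with $L$-average* if, for all $x$ in the ball,

$$
\beta\|F'(x)-F'(x^*)\|\le\int_0^{\rho(x)}L(u)\,du;
$$

(b) the *radius Lipschitz condition with $L$-average* if, for all $x$ in the ball and all $\tau\in[0,1]$,

$$
\beta\|F'(x)-F'(x^\tau)\|\le\int_{\tau\rho(x)}^{\rho(x)}L(u)\,du .
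$$

## 3. Convergence ball

**Algorithm 3.1.** Choose $x_0\in H$. For $k=0,1,\dots$, let $x_{k+1}$ solve

$$
0\in F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1}). \tag{3.1}
$$

Let $\bar r\in(0,R]$ satisfy

$$
\int_0^{\bar r}L(u)\,du<1\qquad\text{and}\qquad\frac{\int_0^{\bar r}L(u)u\,du}{\bar r\left(1-\int_0^{\bar r}L(u)\,du\right)}\le1 . \tag{3.2}
$$

**Theorem 3.2** (J. Wang [13, Theorem 3.3]). *Let $0<r\le\bar r$. Assume that $F'(x^*)$ is positive, that $\widehat{F'(x^*)}$ is invertible, and that $\beta F'$ satisfies the radius Lipschitz condition with $L$-average on $\mathbf B(x^*,r)$. Let $x_0\in\mathbf B(x^*,r)$ and $\rho_0=\rho(x_0)$. Then (3.1) has exactly one solution at every step, and*

$$
\|x_k-x^*\|\le\lambda^{2^k-1}\|x_0-x^*\|\qquad(k=0,1,\dots), \tag{3.3}
$$

*where*

$$
\lambda=\frac{\int_0^{\rho_0}L(u)u\,du}{\rho_0\left(1-\int_0^{\rho_0}L(u)\,du\right)}<1 . \tag{3.4}
$$

*(For $x_0=x^*$, read $\lambda=0$ and $\lambda^0=1$.)*

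*Proof.* Multiplying $F$ and $T$ by $\beta$ changes neither the solutions nor the iterates, so we may assume $\beta=1$. The function

$$
K(t)=\frac{\int_0^1sL(st)\,ds}{1-\int_0^tL(u)\,du},\qquad0\le t\le\bar r,
$$

is nondecreasing, since its numerator is nonnegative and nondecreasing and its denominator is positive and nonincreasing. After the substitution $u=st$, the quotients in (3.2) and (3.4) become $\bar rK(\bar r)$ and $\rho_0K(\rho_0)$. Thus

$$
\lambda=\rho_0K(\rho_0)\le\rho_0K(\bar r)\le\rho_0/\bar r<1 .
$$

Suppose that $x_k$ is defined and satisfies (3.3), as is the case for $k=0$. Then $\rho:=\rho(x_k)\le\rho_0<r$. For $G=F'(x_k)$, the radius condition reads

$$
\|F'(x_k^\tau)-G\|\le g(\tau):=\rho\int_\tau^1L(s\rho)\,ds .
$$

Its case $\tau=0$ and Lemma 2.1 give

$$
\langle Gh,h\rangle\ge\langle F'(x^*)h,h\rangle-g(0)\|h\|^2\ge\Big(1-\int_0^\rho L(u)\,du\Big)\|h\|^2 .
$$

Interchanging the integrations gives $\int_0^1g=\rho\int_0^1sL(s\rho)\,ds$. By Lemma 2.2, therefore, $x_{k+1}$ exists, is unique, and satisfies

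$$
\rho(x_{k+1})\le K(\rho)\rho^2\le K(\rho_0)\,\rho_0^2\,\lambda^{2^{k+1}-2}=\lambda^{2^{k+1}-1}\rho_0 .
$$

This is (3.3) for $k+1$. $\square$

**Remark 3.3.** The first inequality in (3.2) is not an extra hypothesis. It says that the denominator is positive, which is understood in [13]: there $\bar r$ is taken not to exceed the point at which $\int_0^tL$ reaches $1$. It cannot be dropped. For $H=\mathbb R$, $T=0$, $F(x)=x-x^2/2$, $x^*=0$ and $L\equiv1$, the quotient in (3.2) is negative at $\bar r=2$, yet no Newton step exists from $x_0=1$.

**Remark 3.4.** Lemma 2.1 is [13, Lemma 2.2], with the square root replaced by a standard use of Cauchy–Schwarz. The existence part of Lemma 2.2 is the result that [9] and [13] quote from [12, Lemma 2.2]. That result contains the surjectivity assertion of Minty's theorem, so our use of Minty's theorem adds nothing to what those proofs assume. We proved it by the contraction argument of Lions and Stampacchia [6], with a resolvent in place of a projection. The monotonicity inequality in Lemma 2.2 is the one used in [9, 13].

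As we recall them, Uko's Lipschitz analysis [12] also works directly with coercivity constants, and Ferreira's treatment of convex majorants [2] contains a rescaling like the one defining $K$. We claim no priority for either idea.

## 4. Uniqueness ball of the solution

Lemma 2.2 also yields uniqueness, now with $G=F'(x^*)$. Let $\hat r\in(0,R]$ satisfy

$$
\frac1{\hat r}\int_0^{\hat r}L(u)(\hat r-u)\,du\le1,\qquad\text{that is,}\qquad\int_0^1(1-s)L(s\hat r)\,ds\le\frac1{\hat r}. \tag{4.1}
$$

**Theorem 4.1** (J. Wang [13, Theorem 4.1]). *Let $0<r\le\hat r$. Assume that $F'(x^*)$ is positive, that $\widehat{F'(x^*)}$ is invertible, and that $\beta F'$ satisfies the center Lipschitz condition with $L$-average on $\mathbf B(x^*,r)$. Then (1.1) has no solution in $\mathbf B(x^*,r)$ other than $x^*$.*

*Proof.* Again we may assume $\beta=1$. Let $x\in\mathbf B(x^*,r)$ solve (1.1), and put $\rho=\rho(x)$. Then $y=x$ solves (2.1) with $G=F'(x^*)$. By Lemma 2.1 and the center condition, Lemma 2.2 applies with $c=1$ and $g(\tau)=\rho\int_0^\tau L(s\rho)\,ds$. Since $L$ is nondecreasing, (2.2) and (4.1) give

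$$
\rho\le\rho^2\int_0^1(1-s)L(s\rho)\,ds\le\frac{\rho^2}{\hat r}.
$$

As $\rho<\hat r$, this forces $\rho=0$. $\square$

## 5. Applications

We specialize the two theorems as in [13, Section 5]. Throughout this section, $F'(x^*)$ is positive, $\widehat{F'(x^*)}$ is invertible, and $\rho_0=\rho(x_0)$.

### 5.1. The classical Lipschitz condition

For a constant $L>0$, conditions (3.2) and (4.1) hold with $\bar r=2/(3L)$ and $\hat r=2/L$.

**Corollary 5.1.** (i) *Let $r\le2/(3L)$, and suppose that $\beta\|F'(x)-F'(x^\tau)\|\le L(1-\tau)\rho(x)$ for $x\in\mathbf B(x^*,r)$ and $\tau\in[0,1]$. Then, for every $x_0\in\mathbf B(x^*,r)$, Algorithm 3.1 is well defined and (3.3) holds with*

$$
\lambda=\frac{L\rho_0}{2(1-L\rho_0)} .
$$

(ii) *Let $r\le2/L$, and suppose that $\beta\|F'(x)-F'(x^*)\|\le L\rho(x)$ on $\mathbf B(x^*,r)$. Then $x^*$ is the only solution of (1.1) in this ball.*

### 5.2. The $\gamma$-condition

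Let $\gamma>0$ and $0<r\le1/\gamma$. Following [13, 15], we say that $F$ satisfies the *$\gamma$-condition* on $\mathbf B(x^*,r)$ if it is $C^2$ there and

$$
\beta\|F''(x)\|\le L(\rho(x))\quad\text{for }x\in\mathbf B(x^*,r),\qquad\text{where } L(u)=\frac{2\gamma}{(1-\gamma u)^3}.
$$

Integrating $F''$ from $x^\tau$ to $x$ gives both conditions of Definition 2.3 for this $L$. Moreover,

$$
\int_0^tL(u)\,du=\frac1{(1-\gamma t)^2}-1,\qquad\int_0^tL(u)u\,du=\frac{\gamma t^2}{(1-\gamma t)^2}.
$$

Hence (3.2) and (4.1) hold with $\bar r=(5-\sqrt{17})/(4\gamma)$ and $\hat r=1/(2\gamma)$.

**Corollary 5.2.** *Let $F$ satisfy the $\gamma$-condition on $\mathbf B(x^*,r)$.*

(i) *If $r\le(5-\sqrt{17})/(4\gamma)$, then, for every $x_0\in\mathbf B(x^*,r)$, Algorithm 3.1 is well defined and (3.3) holds with*

$$
\lambda=\frac{\gamma\rho_0}{1-4\gamma\rho_0+2\gamma^2\rho_0^2}.
$$

(ii) *If $r\le1/(2\gamma)$, then $x^*$ is the only solution of (1.1) in $\mathbf B(x^*,r)$.*

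The numerator of $\lambda$ is misprinted as $4\rho_0$ in [13].

### 5.3. Analytic cases

Suppose that $F$ equals its Taylor series at $x^*$ on $\mathbf B(x^*,r)$, where $r\le1/\gamma$ and $\gamma>0$ satisfies

$$
\frac{\beta\,\|F^{(k)}(x^*)\|}{k!}\le\gamma^{k-1}\qquad(k\ge2).
$$

This normalization puts $\beta$ under the $(k-1)$-st root in Smale's constant, whereas [13] puts it outside. Termwise differentiation gives

$$
\beta\|F''(x)\|\le\sum_{k\ge2}k(k-1)\gamma^{k-1}\rho(x)^{k-2}=\frac{2\gamma}{(1-\gamma\rho(x))^3}.
$$

So the $\gamma$-condition holds on $\mathbf B(x^*,r)$, and Corollary 5.2 applies.

## References

[1] I. K. Argyros and S. George, *Ball convergence of Newton's method for generalized equations using restricted convergence domains and majorant conditions*, Nonlinear Funct. Anal. Appl. **22** (2017), 485–494.

[2] O. P. Ferreira, *Local convergence of Newton's method in Banach space from the viewpoint of the majorant principle*, IMA J. Numer. Anal. **29** (2009), 746–759.

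[3] O. P. Ferreira and G. N. Silva, *Local convergence analysis of Newton's method for solving strongly regular generalized equations*, arXiv:1604.04568.

[4] N. H. Josephy, *Newton's Method for Generalized Equations and the PIES Energy Model*, Ph.D. thesis, University of Wisconsin–Madison, 1979.

[5] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon, Oxford, 1982.

[6] J.-L. Lions and G. Stampacchia, *Variational inequalities*, Comm. Pure Appl. Math. **20** (1967), 493–519.

[7] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

[8] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res. **5** (1980), 43–62.

[9] G. N. Silva, *Local convergence of Newton's method for solving generalized equations with monotone operator*, arXiv:1603.05280.

[10] S. Smale, *Newton's method estimates from data at one point*, in: The Merging of Disciplines: New Directions in Pure, Applied and Computational Mathematics, Springer, New York, 1986, pp. 185–196.

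[11] J. F. Traub and H. Woźniakowski, *Convergence and complexity of Newton iteration for operator equations*, J. Assoc. Comput. Mach. **26** (1979), 250–258.

[12] L. U. Uko, *Generalized equations and the generalized Newton method*, Math. Program. **73** (1996), 251–268.

[13] J. Wang, *Convergence ball of Newton's method for generalized equation and uniqueness of the solution*, J. Nonlinear Convex Anal. **16** (2015), 1847–1859.

[14] X. H. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal. **20** (2000), 123–134.

[15] X. H. Wang and D. F. Han, *Criterion α and Newton's method*, Chinese J. Numer. Appl. Math. **19** (1997), 96–105.
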